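# Nearly Instance-Optimal Online Event Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

In the online event-detection problem (OEDP) of Bender et al., a stream of $N$ keys arrives, and each key must be reported at the moment of its $T$th occurrence. I/O-efficient solutions were known for very large thresholds, and for sufficiently large thresholds when the counts follow a power law.

We determine the I/O complexity of the OEDP for every threshold $T\ge2$ and every multiset of counts, with the arrival order chosen adversarially. The characterization holds up to polylogarithmic factors in the I/Os and the RAM size, and up to the additive cost of scanning the stream.

A single deterministic data structure attains this cost without knowing the counts. The matching lower bound holds in the cell-probe model, even for randomized algorithms that are designed for the given counts and may err with probability $1/3$. Both bounds extend to patterns made of a constant number of distinct pieces, the application that motivated the OEDP.

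## 1 Introduction

A security monitor watches a fast stream and raises an alarm when some key, such as a host name, has appeared too often. Bender et al. [1] formalized this task as the **online event-detection problem** (OEDP). Before the next item arrives, the algorithm must say whether the current item is the $T$th occurrence of its key. Their applications call for

- (a) no missed events,
- (b) no false or repeated reports,
- (c) no delay, and
- (d) small thresholds, such as $T=24$ in the Firehose benchmark.

The counts do not fit in RAM, so they work in external memory, with $M$ words of RAM and blocks of $B$ words. A hash table on disk spends about one I/O per item. The goal is to approach the scanning cost of $1/B$ I/Os per item.

**Exact detection.** Bender et al. meet requirements (a)–(c) in two cases. For $T>N/M$, they spend $O\big((\frac1B+\frac1{T-N/M})\log\frac NM\big)$ I/Os per item. For power-law counts with exponent $\theta$ and $T>\gamma=2(N/M)^{1/(\theta-1)}$, they spend $O\big((\frac1B+\frac1{(T-\gamma)^{\theta-1}})\log\frac NM\big)$. To reach smaller thresholds, they and their later papers [2] allow delayed reports. To our knowledge, these are the best published bounds, and they come with no I/O lower bound beyond the cost of a scan.

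This leaves the original question open: on which streams can all four requirements be met cheaply?

**Instance optimality.** We answer this question in terms of the **profile** $f=(f_1\ge f_2\ge\cdots)$ of the stream, which is its sorted list of final counts. As in the power-law result of [1], the keys and their order are adversarial. We want one algorithm that competes, on each profile, with the best algorithm designed for that profile.

This is order-oblivious instance optimality in the sense of Afshani, Barbay and Chan [3]. Related guarantees are known for I/O-efficient estimation [4] and for collision detection [5]. Here the competitor is an arbitrary cell-probe data structure. As in the competitive analysis of paging [6], we give our algorithm more RAM than the competitor.

### The Cost of a Profile

Pad the profile with zeros, and define
$$
n_b=|\{j:f_j\ge b\}|,\qquad A_b(K)=n_b+\sum_{j>K}\lfloor f_j/b\rfloor .
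$$
Call $b$ consecutive copies of one key a **burst**. Roughly, $A_b(K)$ counts the bursts that the profile can supply, ignoring repeats that a cache of $K$ keys would absorb.

A **chain** consists of $k\ge2$ positive integers with $b_1+\dots+b_k=T$, together with integers
$$
n_{b_1}\ge x_1\ge\dots\ge x_{k-1}\ge M,\qquad x_k=1 .
$$
Its **value** is
$$
\min_{2\le i\le k}\ A_{b_i}(x_{i-1})\cdot\min\Big\{1,\frac{x_{i-1}}{Bx_i}\Big\}. \tag{1}
$$
Let $\Phi_M(f)$ be the largest value of a chain, or $0$ if there is no chain.

A chain describes a key that tries to reach $T$ unnoticed. Its $i$th burst has $b_i$ copies and hides in a crowd of $x_i$ similar bursts. The profile supplies about $A_{b_i}(x_{i-1})/x_i$ such crowds. Checking one against the preceding larger crowd takes either $x_i$ lookups or a scan of $x_{i-1}/B$ blocks. The algorithm may choose the cheapest stage at which to check.

### Results

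Throughout, $\lambda=\lceil\log_2N\rceil$, $2\le T\le N$, and $M\ge\max\{B,\lambda\}$. Keys and words have $\Theta(\log N)$ bits, there are at least $N^3$ possible keys, and $N$ is sufficiently large. Costs are totals over the stream. The notation $\tilde O,\tilde\Theta$ hides powers of $\lambda$.

**Result 1.** *A deterministic algorithm with $O(M\lambda)$ words of RAM solves the OEDP exactly. On every stream with profile $f$ it uses $O\big(\lambda^6(\Phi_M(f)+N/B)\big)$ I/Os. It is not told $f$.*

Consider all randomized algorithms with $M$ words of RAM that, on every stream, answer each step correctly with probability at least $2/3$. Let $\mathrm{OPT}_M(f)$ be the best worst-case expected cost that such an algorithm achieves on streams with profile $f$.

**Result 2.** *For every profile $f$, $\ \mathrm{OPT}_M(f)\ge \Phi_{M\lambda^6}(f)/\lambda^9-N/B$. If $f_1\ge T$, this holds even for algorithms that need only be correct on streams with profile $f$.*

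Running the first algorithm with $M\lambda^6$ in place of $M$ gives our main result.

**Result 3.** *A deterministic algorithm with $O(M\lambda^7)$ words of RAM solves the OEDP exactly and, for every profile $f$, uses $O\big(\lambda^{15}(\mathrm{OPT}_M(f)+N/B)\big)$ I/Os on every stream with that profile.*

We have not optimized the powers of $\lambda$, and the results are informative only when $B$ exceeds a fixed power of $\log N$. Section 5 derives three consequences.

- If fewer than $M$ keys have count above $T-g$, then $\tilde O(1/B+1/g)$ I/Os per item suffice, with $O(M\lambda)$ words of RAM. No assumption on the other counts is needed.
- For power laws with $\theta>2$ and $T\ge2\gamma$, the cost in [1] is optimal up to polylogarithmic factors and the scanning term. This assumes that the law holds up to count $T$ and that there are at least $M\lambda^6$ distinct keys.
- Let $T$ be constant and $d<T/2$. Suppose $\Omega(N)$ keys occur $d$ times, fewer than $\min\{M,N/B\}$ occur more often, and $M\le n_d$. Then $\Phi_M(f)+N/B$ is, per item,
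$$\Theta\Big(\min\Big\{1,\ \tfrac1B\,(N/M)^{1/(\lceil T/d\rceil-2)}\Big\}\Big).$$
For $T=24$ and $d=4$, the exponent is $1/4$.

In the application behind [1], an event is the completion of a puzzle made of several different pieces. Section 6 treats this problem.

**Result 4.** *Results 1–3 also hold for puzzles with any constant number $p\ge2$ of pieces. In the definition of a chain, ordered partitions of the pieces replace the sums $b_1+\dots+b_k=T$.*

**Earlier ideas that we use.** Our data structure is a leveled cascade [7]. It takes explicit per-level thresholds, pinning, and the aim of learning the thresholds from the power-law filter of [1]. What is new is that a record may borrow the thresholds of deeper levels, and that a failure to find good thresholds produces a chain.

Cell-probe lower bounds for buffered dictionaries appear in [8, 9]. Our hard stream has geometrically shrinking epochs, as in [10]. Eenberg, Larsen and Yu [11] also use a tree-shaped input and the fact that an address is much shorter than a block. Our last step adapts the rectangle argument for multiparty disjointness [12]. The additional difficulty is that the hard stream must have a prescribed profile, which can force it to reuse the same decoy keys many times.

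## 2 Preliminaries

**The model.** Words have $w=\Theta(\log N)$ bits, and keys come from $U=\{0,1\}^w$, where $|U|\ge N^3$. An I/O reads or writes one block of $B$ words, specified by a one-word address. Arrivals and computation are free, and $N$ and $T$ are known.

In the lower bound, RAM and disk may hold arbitrary bits. The algorithm may be nonuniform, and it has free access to the current time and to a read-only random string.

**Supplies.** The quantity $A_b(K)$ is nonincreasing in $b$ and in $K$, and $A_b(K)\le2N/b$.

**Probabilistic tools.** We use the Chernoff bound $\Pr[X\ge R]\le2^{-R}$ for a binomial $X$ and $R\ge6\,\mathbb E X$ [13]. We also need two standard consequences of entropy inequalities.

**Lemma 1.** *Let $\mathcal F$ be a family of at most $2^t$ disjoint subsets of $\{0,1\}^a$, and let $0<\eta<1$. Choose $z\in\{0,1\}^a$ and $c\in[a]$ uniformly and independently. The probability that $z$ lies in some $F\in\mathcal F$ with*
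$$|\{z'\in F:z'_c\ne z_c\}|<(1-\eta)\,|\{z'\in F:z'_c=z_c\}|$$
*is at most $2^{-t}+16t/(\eta^2a)$.*

*Proof.* Sets of density below $2^{-2t}$ have total density at most $2^{-t}$. For any other $F$, let $p_c$ be the fraction of its members whose coordinate $c$ is $1$. Subadditivity of entropy gives $\sum_c2(p_c-\frac12)^2\le\sum_c(1-H(p_c))\le2t$. The displayed inequality requires $|p_c-\frac12|>\eta/4$, which therefore holds for at most $16t/\eta^2$ coordinates. ∎

**Lemma 2.** *Let $S$ be uniform in $U^K$, and let $W$ be a random variable with at most $2^t$ values. Let $J\in[K]$ and $y\in U$ be uniform and independent of each other and of $(S,W)$. Then $(W,J,S_J)$ and $(W,J,y)$ are within total variation distance $\sqrt{t/K}$.*

*Proof.* The relative entropy of the first distribution with respect to the second is $\frac1K\sum_jI(S_j;W)\le\frac1KI(S;W)\le t/K$. Apply Pinsker's inequality. ∎

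## 3 The Borrowing Filter and Online Event Detection

In this section we prove Result 1. We first describe the data structure, the **borrowing filter**, with fixed thresholds. We then show how to learn the thresholds.

### 3.1 The borrowing filter

**Layout.** Until $M$ distinct keys have appeared, we count exactly in RAM. From then on, $n_1\ge M$, and we use levels $0,\dots,L$. Put $s_0=1$ and $s_\ell=2^{\ell-1}M$ for $\ell\ge1$. Let $L$ be the least index with $s_L\ge N$, so that $L=O(\lambda)$ and $s_L<2N$. Level $0$ is in RAM. Each other level is an array on disk, sorted by key.

Execution is divided into **phases**. Each phase has a budget $C\ge2N/B$ and real **ceilings**
$$T-1=h_0\ge h_1\ge\dots\ge h_{L+1}=0 .$$

A **record** represents a set of occurrences of one key. Its **weight** is their number, except that the record containing the reported occurrence is **dead** and has weight $-\infty$. A record also has a **span** $[\ell,m)$, where $0\le\ell<m\le L+1$. It is stored on level $\ell$, and we say that it **ends** at $m$. It **fits** if its weight is at most $h_\ell-h_m$.

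Thus level $j$ has threshold $h_j-h_{j+1}$, and a record may use the thresholds of all levels in its span.

**Invariant.** Each occurrence seen so far belongs to exactly one record. Every record fits, and the spans of the records of any one key are disjoint. A key has a dead record exactly when it has been reported, and that record ends at $L+1$.

**Extensions.** To **extend** a record with span $[\ell,m)$, where $m\le L$, we look for its key on level $m$. If we find a record with span $[m,m')$, we remove it, add its weight to ours, and change our span to $[\ell,m')$. Otherwise our span becomes $[\ell,m+1)$.

Any other span of this key that contains $m$ must begin at $m$, so the spans stay disjoint. A record that fits still fits after an extension.

Most extensions are assigned a **class** $(\ell,m)$, with $0\le\ell<m\le L$. Each class has a counter $e(\ell,m)$ of its extensions in the current phase, and a **pin list** $D(\ell,m)$ on disk. After a batch of extensions in a class, we append their keys to its list. If the list then has at least $2s_m$ keys, we empty it.

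**Arrivals.** If the arriving key has no record on level $0$, we create one with weight $0$ and span $[0,1)$. We add the new occurrence to the key's level-$0$ record.

While that record does not fit and ends at some $m\le L$, we extend it, as a batch of size one in class $(0,m)$. If it ends at $L+1$ and still does not fit, we report the key and make the record dead.

**Flushes.** After answering an arrival, we consider $\ell=1,\dots,L$ in turn. If level $\ell-1$ has at least $6Ls_\ell$ records, we flush it as follows.

1. Extend all its records that end at $\ell$. These extensions have no class.
2. For $m=\ell+1,\dots,L+1$ in turn, let $Q$ be the set of its records that end at $m$ and have weight greater than $h_\ell-h_m$.
   - If $|Q|<s_\ell$, call these records **stuck**.
   - If $|Q|\ge s_\ell$ and $m\le L$, extend them all, as a batch in class $(\ell,m)$.
   - If $|Q|\ge s_\ell$ and $m=L+1$, declare an **overflow at $\ell$** and end the phase.
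3. Move to level $\ell$ every record that is not stuck and whose key is in none of the lists $D(j,\ell)$, $j<\ell$. Its span loses the level $\ell-1$.

Every moved record fits its new span. At most $Ls_\ell$ records are stuck and at most $2Ls_\ell$ are pinned, so a completed flush moves at least half of the level. By induction on $\ell$, level $\ell-1$ never has more than $6L(s_1+\dots+s_\ell)\le12Ls_\ell$ records. Level $L$ has at most $N$.

**Starting a phase.** We reset the counters and pin lists. By sorting on disk, we combine the records of each key into one record that ends at $L+1$. If, for some $1\le\ell\le L$, at least $s_\ell$ of these have weight greater than $h_\ell$, we declare an overflow at $\ell$ and end the phase. Otherwise we put each record on the deepest level where it fits. Level $\ell-1$ then receives fewer than $s_\ell$ records.

**Ending a phase.** Define the **price** of class $(\ell,m)$ by
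$$\pi(\ell,m)=\min\{1,\ s_m/(Bs_\ell)\}.$$
Besides ending at an overflow, a phase ends when some class has $e(\ell,m)\,\pi(\ell,m)>2C$. We test this after answering each arrival and after each batch in a flush.

**Correctness.** Correctness does not depend on how the ceilings are chosen.

**Lemma 3.** *The borrowing filter reports a key exactly at its $T$th occurrence.*

*Proof.* All the operations above preserve the invariant. If all records of an unreported key fit, then its count is at most $h_0-h_{L+1}=T-1$, because their spans are disjoint. At the $T$th occurrence, the level-$0$ record therefore cannot be made to fit, and the key is reported.

Conversely, a report comes from a record with span $[0,L+1)$ and weight at least $T$. This is the only record of its key, and it is not dead. So the key has count at least $T$ and has not been reported before. ∎

**I/O complexity.** The next lemma ties the work in each class to the profile.

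**Lemma 4.** *In every phase, $e(\ell,m)\le2A_b(s_m)$, where $b=\lfloor h_\ell-h_m\rfloor+1$.*

*Proof.* An extension in class $(\ell,m)$ is applied to a record that ends at $m$ and has weight at least $b$. Afterward the record ends beyond $m$. Within a phase, the end of the record containing a given occurrence never decreases. Different extensions in this class therefore involve disjoint sets of occurrences. So the key of rank $j$ takes part in at most $\lfloor f_j/b\rfloor$ of them.

After such an extension, the key has a span that contains both $m-1$ and $m$. This remains true while the key is in $D(\ell,m)$, because the record cannot move from level $m-1$ to level $m$. During that time no record of the key ends at $m$. Hence the keys appended between two emptyings of the list are distinct.

A list that is emptied has at least $2s_m$ keys, so at least half of them have rank greater than $s_m$. Such lists account for at most $2\sum_{j>s_m}\lfloor f_j/b\rfloor$ extensions. The final list accounts for at most $n_b$. ∎

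**Lemma 5.** *A phase costs $O(\lambda^3C)$ I/Os.*

*Proof.* Starting the phase costs $O(\lambda N/B)$.

Apart from its batches, a flush of level $\ell-1$ sorts $O(Ls_\ell)$ pinned keys and makes $O(L)$ scans of levels $\ell-1$ and $\ell$. This costs $O(\lambda Ls_\ell/B)$, which is $O(\lambda/B)$ per record moved. A phase creates at most $2N$ records, and each moves down at most $L$ times. The total is $O(\lambda^2N/B)$, including a possible unfinished flush.

A batch $Q$ in class $(\ell,m)$ accesses level $m$ by $|Q|$ binary searches or by one scan, whichever is cheaper. Removed records are marked in place and dropped when the array is next rewritten. Since $|Q|\ge s_\ell$, the cost, including the update of the pin list, is
$$O\big(\lambda\min\{|Q|,s_m/B\}\big)=O\big(\lambda|Q|\,\pi(\ell,m)\big).$$
All batches of a class except the last therefore cost $O(\lambda C)$ together. The last costs $O(\lambda+N/B)$. There are $O(\lambda^2)$ classes. ∎

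### 3.2 Setting thresholds

**Witnesses.** A phase that ends before the stream does produces a **witness** $(\ell,m,b)$, with
$$b=\lfloor h_\ell-h_m\rfloor+1>h_\ell-h_m. \tag{2}$$
There are two kinds.

- If class $(\ell,m)$ exceeded its budget, we have a *traffic witness*. By Lemma 4, $A_b(s_m)\,\pi(\ell,m)>C$.
- If there was an overflow at $\ell$, we set $m=L+1$ and have an *overflow witness*. Here $b\le T-1$ and $n_b\ge s_\ell$.

Traffic witnesses also satisfy $n_b\ge s_\ell$. This is clear if $n_b>s_m$. Otherwise $n_b=A_b(s_m)>CBs_\ell/s_m\ge s_\ell$, because $CB\ge2N>s_m$.

**Choosing the ceilings.** Initially $C=2N/B$ and there are no witnesses. Let $\mathcal H$ be the set of integer vectors
$$T-1=v_0\ge v_1\ge\dots\ge v_{L+1}=0$$
that satisfy $v_\ell-v_m\ge b$ for every stored witness $(\ell,m,b)$. Whenever $\mathcal H$ becomes empty, we double $C$ and discard all witnesses.

Let $\mathrm{lo}_\ell$ and $\mathrm{hi}_\ell$ be the least and greatest values of $v_\ell$ over $\mathcal H$. The constraints are difference constraints, so these values can be found by longest-path computations in RAM. The next phase uses
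$$h_\ell=\mathrm{lo}_\ell+\alpha_\ell\,\omega_\ell,\qquad\text{where }\ \omega_\ell=\mathrm{hi}_\ell-\mathrm{lo}_\ell,\quad \alpha_\ell=1-\frac{\ell}{L+1}.$$
These ceilings are nonincreasing in $\ell$, because $\mathrm{lo}$, $\mathrm{hi}$ and $\alpha$ are.

**Lemma 6.** *There are $O(\lambda^3)$ phases for each value of $C$.*

*Proof.* Suppose that adding the witness $(\ell,m,b)$ leaves $\mathcal H$ nonempty. By (2), every remaining vector $v$ satisfies
$$
\begin{aligned}
v_\ell&>\mathrm{lo}_m+h_\ell-h_m=\mathrm{lo}_\ell+\alpha_\ell\omega_\ell-\alpha_m\omega_m,\\
v_m&<\mathrm{hi}_\ell-h_\ell+h_m=\mathrm{hi}_m+(1-\alpha_\ell)\omega_\ell-(1-\alpha_m)\omega_m .
\end{aligned}
$$
If $\omega_\ell\ge\omega_m$, the first line gives $v_\ell>\mathrm{lo}_\ell+\omega_\ell/(L+1)$. Otherwise the second gives $v_m<\mathrm{hi}_m-\omega_m/(L+1)$.

In both cases some width falls strictly below $1-\frac1{L+1}$ times its old value. The widths are nonnegative integers less than $T$, and they never increase while $C$ is fixed. So this happens $O(L\lambda)$ times to each of the $O(L)$ widths. ∎

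**Lemma 7.** *If $\mathcal H$ is empty, then $\Phi_M(f)>C$.*

*Proof.* Form a graph on $\{0,\dots,L+1\}$. It has an edge $m\to\ell$ of length $b$ for each witness, and an edge $\ell+1\to\ell$ of length $0$ for each $\ell$. Some path from $L+1$ to $0$ has length at least $T$. Otherwise the longest-path distances from $L+1$, with $v_0$ raised to $T-1$, would form a member of $\mathcal H$.

List the witnesses on this path in order as $(\ell_i,m_i,b_i)$, so that $m_{i+1}\le\ell_i$. Let $k$ be the first index with $b_1+\dots+b_k\ge T$.

Suppose $k\ge2$. Lower $b_k$ until the sum is $T$. Set $x_{i-1}=s_{m_i}$ for $2\le i\le k$, and set $x_k=1$. Then $x_i\le s_{\ell_i}$ for all $i$. In particular $x_1\le n_{b_1}$, so this is a chain. For $i\ge2$ we have $m_i\le L$, so the $i$th witness is a traffic witness. The $i$th term of (1) is therefore at least $A_{b_i}(s_{m_i})\,\pi(\ell_i,m_i)>C$.

Suppose $k=1$. Then $b_1\ge T$, so the first witness is a traffic witness, and $A_{T-1}(M)>C$. Since $n_1\ge M\ge B$, the parts $(1,T-1)$ with $x_1=M$ form a chain of value $A_{T-1}(M)$. ∎

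**Theorem 1.** *The borrowing filter solves the OEDP with $O(M\lambda)$ words of RAM. On a stream with profile $f$ it uses $O\big(\lambda^6(\Phi_M(f)+N/B)\big)$ I/Os.*

*Proof.* Correctness is Lemma 3. RAM holds level $0$, a constant number of blocks, and $O(L^2)$ further words, since only the strongest witness for each pair $(\ell,m)$ is needed.

By Lemmas 5 and 6, each value of $C$ costs $O(\lambda^6C)$ I/Os. By Lemma 7, the last value is at most $2\max\{N/B,\Phi_M(f)\}$. The values grow geometrically. ∎

**Summary.** Either some choice of thresholds keeps every class within its budget, or the failed choices combine into a chain. We show next that a chain obstructs every algorithm.

## 4 A Lower Bound for Every Profile

Fix a profile $f$ and an algorithm with $M$ words of RAM. Fix a chain with $x_{k-1}\ge M\lambda^6$ and value $V>\lambda^9N/B$. In this section we assume that the expected cost is at most $V/\lambda^9$ on every stream with profile $f$, and we derive a contradiction.

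Write $A_i=A_{b_i}(x_{i-1})$. Since $A_i\le2N$, formula (1) gives
$$x_{i-1}\ge\lambda^9x_i/2\quad(2\le i\le k),\qquad\text{and hence }k\le\lambda/2. \tag{3}$$

### 4.1 The hard stream

**Layout.** For $i\ge2$ put $\rho_i=V\max\{1/x_i,\ B/x_{i-1}\}$. Then $\lambda^9<\rho_2\le\dots\le\rho_k$, and $\rho_ix_i\le A_i$ by (1). Let $r_1=1$. For $i\ge2$, let $r_i$ be the largest power of two not exceeding $\rho_i/(24\lambda^2)$. Let $a_i=\lfloor x_i/\lambda\rfloor$ for $i<k$, and let $a_k=1$. Then
$$r_ia_i\le A_i/(24\lambda^2)\qquad(i\ge2). \tag{4}$$

Take a rooted tree with depths $1,\dots,k$, in which each node of depth $i<k$ has $r_{i+1}/r_i$ children. There are $r_i$ nodes of depth $i$. Each holds a **crowd**, which is a vector of $a_i$ keys. The **tree stream** visits the nodes in preorder. At a node of depth $i$, it emits a burst of $b_i$ copies of each key in the crowd.

**Supplying the crowds.** Call depth $i$ **fresh** if $i=1$ or $n_{b_i}\ge A_i/(6\lambda)$. In that case put $P_i=n_{b_i}$.

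Call the other depths **pooled**. At a pooled depth, $n_{b_i}$ and the terms $\lfloor f_j/b_i\rfloor<2\lambda$ together contribute at most $3\lambda n_{b_i}<A_i/2$ to $A_i$. The remaining terms sum to more than $A_i/2$. Since $\sum_{j\le N}1/j\le\lambda$, there is a rank $P_i>x_{i-1}$ with
$$\mu_i:=\lfloor f_{P_i}/b_i\rfloor\ge2\lambda,\qquad P_i\mu_i\ge A_i/(2\lambda). \tag{5}$$

At a fresh depth, every entry of every crowd is an independent uniform key. At a pooled depth, we first draw a table $S_i$ of independent uniform keys, with $a_i$ columns and $\lfloor P_i/(\lambda a_i)\rfloor$ rows. Its size $K_i$ satisfies
$$P_i/\lambda\ \ge\ K_i\ \ge\ P_i/(2\lambda)\ \ge\ x_{i-1}/(2\lambda). \tag{6}$$
Entry $c$ of each crowd at this depth is taken from an independent uniform row of column $c$.

Call the tree stream **valid** if all the independently drawn keys are distinct and no entry of any $S_i$ is used more than $\mu_i$ times.

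**Lemma 8.** *The tree stream is valid with probability at least $1-2/N$. A valid tree stream is a prefix of a stream with profile $f$, and it need not use the key of rank $1$.*

*Proof.* Reserve rank $1$. Go through the depths in increasing order of $P_i$, and give depth $i$ any $\lfloor P_i/\lambda\rfloor$ unused ranks among the first $P_i$. This is possible because $k\le\lambda/2$.

A fresh depth needs $r_ia_i\le P_i/\lambda$ ranks. This follows from (4), or from the definition of $a_1$ when $i=1$. A pooled depth needs $K_i\le P_i/\lambda$ ranks. So each drawn key gets its own rank. In a valid stream no key exceeds the count of its rank, and the missing occurrences can be appended.

At most $N$ keys are drawn, so two coincide with probability at most $1/N$. By (4)–(6), the number of uses of a table entry is binomial with mean $r_ia_i/K_i\le\mu_i/6$. It exceeds $\mu_i$ with probability at most $2^{-\mu_i}\le N^{-2}$. Take a union bound. ∎

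**A random path.** Choose a uniform leaf. Let $X_1,\dots,X_k$ be the crowds on the path to it. The subtrees at depth $i$ occupy disjoint parts of the stream. Counting only valid streams, the expected cost of the depth-$i$ subtree on the path is therefore at most $V/(\lambda^9r_i)$.

By Markov's inequality, (3) and Lemma 8, the following holds with probability at least $0.99$. For every $i\ge2$, this subtree costs at most
$$\kappa_i:=\frac{100V}{\lambda^8r_i}=O(\lambda^{-6})\cdot\min\{x_i,\ x_{i-1}/B\} \tag{7}$$
I/Os. Note that $\kappa_k<1$.

### 4.2 Analysis

**Transcripts.** For $i<k$, let **segment $i$** be the part of the stream from the start of $X_i$ to just before $X_{i+1}$. Besides $X_i$, it contains only off-path crowds of depth greater than $i$.

For $2\le i\le k$, let $I_i$ be the set of addresses accessed in segments $i,\dots,k-1$. In particular $I_k=\emptyset$. The **view** $\sigma_i$ consists of $I_i$, together with the contents of RAM and of the blocks in $I_i$ just before $X_i$ arrives. The **transcript** is $\sigma=(\sigma_2,\dots,\sigma_k)$.

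Call a transcript **short** if $|I_i|\le\kappa_i$ for all $i$. This has probability at least $0.99$. By (7) and $x_{k-1}\ge M\lambda^6$, in a short transcript
$$\sigma_i\text{ has }O(x_{i-1}/\lambda^5)\text{ bits, and for }i<k,\ I_i\text{ has }O(x_i/\lambda^5)\text{ bits.} \tag{8}$$

**Lemma 9.** *Fix the random string, the leaf and the off-path crowds. For each possible transcript $\sigma$ there are sets $R_1,\dots,R_{k-1}$ of crowds such that $(X_1,\dots,X_{k-1})$ produces $\sigma$ if and only if $X_i\in R_i$ for all $i$. The set $R_i$ is determined by $\sigma_i$ (if $i\ge2$), $\sigma_{i+1}$, the random string, the leaf and the off-path crowds of depth greater than $i$.*

*Proof.* Put $X$ in $R_1$ if segment $1$ with crowd $X$, run from the initial state, leaves RAM and the blocks in $I_2$ as specified by $\sigma_2$.

For $i\ge2$, run segment $i$ with crowd $X$ from the contents specified by $\sigma_i$. Reject $X$ if the run accesses an address outside $I_i$. Otherwise put $X$ in $R_i$ if the run accesses all of $I_i\setminus I_{i+1}$ and leaves RAM and the blocks in $I_{i+1}$ as specified by $\sigma_{i+1}$.

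These conditions are necessary for producing $\sigma$. If they all hold, induction on $i$ shows that the real execution agrees with these runs, and so it produces $\sigma$. ∎

**Planting a key.** Let $y$ be an independent uniform key. For each $i<k$, draw a uniform column $c_i\in[a_i]$. Also draw a spare crowd $X_i'$, in the same way as another crowd of depth $i$. It does not appear in the stream.

A **mix** takes each entry from $X_i$ or $X'_i$ according to an independent fair coin. For a transcript with sets $R_i$ and a key $u$, define
$$G_i(u)=\Pr_{\text{mix}}\big[\text{the mix, with entry }c_i\text{ replaced by }u,\text{ lies in }R_i\big].$$
Put $\eta=1/(100\lambda)$. Say that $u$ **hides at depth $i$** if $G_i(u)\ge(1-\eta)\,G_i(X_i[c_i])$.

**Lemma 10.** *For each $i<k$, the probability that the transcript of the tree stream is short and $y$ does not hide at depth $i$ is $O(\lambda^{-2})$.*

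*Proof.* We first prove the bound with $X_i'[c_i]$ in place of $y$. Generate $X_i$ and $X_i'$ by drawing two crowds and swapping their entries in the columns selected by a uniform $z\in\{0,1\}^{a_i}$. This does not change their distribution. Fix all randomness except $z$ and $c_i$.

The transcript is now determined by $I_i$ and $\sigma_{i+1}$, or by $\sigma_2$ alone if $i=1$. Indeed, the execution before segment $i$ is fixed, so $I_i$ determines $\sigma_2,\dots,\sigma_i$. The later inputs are also fixed, so $\sigma_{i+1}$ determines the later views. By (8), at most $2^t$ short transcripts arise, for some $t=\Theta(x_i/\lambda^5)$ with $t\ge\lambda$.

Each of them corresponds to a set $F$ of values of $z$, and these sets are disjoint. By Lemma 9, $F$ consists of those $z$ for which $X_i\in R_i$. Hence, for $z\in F$,
$$\frac{G_i(X'_i[c_i])}{G_i(X_i[c_i])}=\frac{|\{z'\in F:z'_{c_i}\ne z_{c_i}\}|}{|\{z'\in F:z'_{c_i}=z_{c_i}\}|}.$$
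Lemma 1 bounds the failure probability by $2^{-t}+16t/(\eta^2a_i)=O(\lambda^{-2})$.

Neither the transcript nor the function $G_i$ depends on $X_i'[c_i]$. So the same bound holds for a new key $u$ drawn in the same way as that entry. At a fresh depth $u$ is uniform, and we are done.

At a pooled depth, $u=S_i[J]$, where $J$ consists of the column $c_i$ and a new uniform row. Condition on the random string, the leaf and all crowds of depth greater than $i$. These are independent of $S_i$. Let
$$W=(\sigma_i,\sigma_{i+1},X_i,X'_i)$$
if the transcript is short, and let $W=\bot$ otherwise. By (3) and (8), $W$ has $O(x_{i-1}/\lambda^5)$ bits.

The position $J$ is uniform and independent of $(S_i,W)$. By Lemma 9, the failure event is determined by $(W,J,u)$. By Lemma 2 and (6), replacing $u$ by $y$ changes its probability by $O(\lambda^{-2})$. ∎

Call a key $u$ **free** if the algorithm performs no I/O when it receives $b_k$ copies of $u$, starting at the time of the leaf with the RAM contents in $\sigma_k$.

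**Lemma 11.** *The key $y$ is free with probability at least $0.99-O(\lambda^{-2})$.*

*Proof.* Since $\kappa_k<1$, the actual key of the leaf is free with probability at least $0.99$. If depth $k$ is fresh, that key is uniform and independent of everything before it, just like $y$.

If depth $k$ is pooled, the key comes from an independent uniform position of $S_k$. Condition on the random string and the leaf, and apply Lemma 2 with $W=\sigma_k$. By (6), the error is $\sqrt{Mw/K_k}=O(\lambda^{-2})$. ∎

**Theorem 2.** *Suppose that an algorithm with $M$ words of RAM answers each step of every stream correctly with probability at least $2/3$. For every profile $f$, some stream with profile $f$ costs it at least $\Phi_{M\lambda^6}(f)/\lambda^9-N/B$ expected I/Os. If $f_1\ge T$, it suffices that the algorithm have this success probability on streams with profile $f$.*

*Proof.* Let $V=\Phi_{M\lambda^6}(f)$. If the claim fails, then $V>\lambda^9N/B$ and the assumptions of this section hold. We compare two random stream prefixes.

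- **No** is the tree stream through the chosen leaf, with the key of that leaf replaced by $y$.
- **Yes** is the same, except that entry $c_i$ of $X_i$ is also replaced by $y$, for every $i<k$.

With probability $1-o(1)$, the tree stream is valid and $y$ differs from all its keys. In that case the last item of **No** is occurrence number $b_k<T$ of $y$, and the last item of **Yes** is occurrence number $T$. If $f_1\ge T$, both prefixes extend to streams with profile $f$, by giving $y$ rank $1$. So the algorithm reports at the last step with probability at most $1/3+o(1)$ on **No**, and at least $2/3-o(1)$ on **Yes**.

Call an outcome **quiet** if $y$ hides at every depth $i<k$, the key $y$ is free, and there is no report at the last step. The prefix **No** has the same transcript as the tree stream. By Lemmas 10 and 11, it is quiet with probability at least
$$2/3-0.01-0.01-o(1)>0.64 .$$

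Generate every pair $X_i,X_i'$ by random swaps, as in Lemma 10. Condition on all randomness except the swaps in the columns other than $c_i$, for each $i<k$. Whether an outcome is quiet now depends only on its transcript, in the same way for both prefixes.

The remaining swaps are independent across depths. By Lemma 9, a given transcript therefore has probability
$$\prod_{i<k}G_i(X_i[c_i])\ \text{ on }\textbf{No},\qquad\qquad\prod_{i<k}G_i(y)\ \text{ on }\textbf{Yes}.$$
For a quiet transcript, the second product is at least $(1-\eta)^k\ge0.99$ times the first.

Sum over quiet transcripts and remove the conditioning. Then **Yes** is quiet with probability greater than $0.6$. So the algorithm misses its event with probability greater than $0.6$, a contradiction. ∎

**Summary.** Theorem 2 is Result 2. Together with Theorem 1, it gives Result 3.

## 5 Power Laws and Other Profiles

In this section we evaluate $\Phi_M(f)$. We assume $n_1\ge M$, since otherwise it is $0$. Define the **gap** of the profile as $g_M=T-\min\{f_M,T-1\}$.

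**Lemma 12.** $\ A_{g_M}(M)\le\Phi_M(f)\le\max\{4N/B,\ A_{\lceil g_M/\lambda\rceil}(M)\}$.

*Proof.* For the lower bound, take the parts $(T-g_M,g_M)$ and $x_1=M$.

A chain of value greater than $4N/B$ has $x_{i-1}>2x_i$ for every $i\ge2$, so $k-1\le\lambda$. Also $b_1\le T-g_M$, because $n_{b_1}\ge M$ and $b_1<T$. Hence $b_i\ge g_M/\lambda$ for some $i\ge2$, and the $i$th term of (1) gives the upper bound. ∎

**Few keys near the threshold.** Since $A_b(M)\le2N/b$, we obtain the following.

**Corollary 1.** *Let $1\le g<T$ be an integer. If fewer than $M$ keys have count greater than $T-g$, the borrowing filter uses $\tilde O(N/B+N/g)$ I/Os.*

Every profile has $f_M\le N/M$. So, up to polylogarithmic factors, this contains the bound of [1] for $T>N/M$.

**Power laws.**

**Corollary 2.** *Fix $\theta>2$. Suppose $n_b=O(N/b^{\theta-1})$ for all $b$, and $n_b=\Omega(N/b^{\theta-1})$ for $b\le T$. Then*
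$$\Phi_M(f)+N/B=\tilde\Theta\big(N/B+N/g_M^{\theta-1}\big).$$

*Proof.* We have $n_b\le A_b(M)\le n_b+\sum_{j\ge1}n_{jb}=O(N/b^{\theta-1})$. Apply Lemma 12. ∎

Suppose also that $n_1\ge M\lambda^6$. Every gap is less than $T$, so Lemma 12 and Theorem 2 give
$$\mathrm{OPT}_M(f)+N/B=\Omega\big(\lambda^{-9}N/T^{\theta-1}\big).$$
For $T\ge2\gamma$, this matches the bound stated for the power-law filter of [1], up to polylogarithmic factors.

Its range of thresholds is also nearly the best possible. If $T$ is at most a small enough constant times $(N/(M\lambda^6))^{1/(\theta-1)}$, then $g_{M\lambda^6}=1$. In that case $\mathrm{OPT}_M(f)+N/B=\Omega(N/\lambda^9)$.

**Constant thresholds.** For small $T$, the two sides of Lemma 12 can be far apart, and longer chains determine the cost.

**Corollary 3.** *Let $T$ and $d$ be constant positive integers with $k=\lceil T/d\rceil\ge3$. Suppose $n_d=\Omega(N)$, $n_d\ge M$ and $n_{d+1}<\min\{M,N/B\}$. Then*
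$$\Phi_M(f)+\frac NB=\Theta\Big(\min\Big\{N,\ \frac NB\Big(\frac NM\Big)^{1/(k-2)}\Big\}\Big).$$

*Proof.* For the lower bound, split $T$ into $k$ parts of size at most $d$. Take $x_i=\lfloor M(n_d/M)^{(k-1-i)/(k-2)}\rfloor$ for $i<k$. Every supply in (1) is at least $n_d$, and $x_{i-1}/x_i\ge\frac12(n_d/M)^{1/(k-2)}$ for $2\le i<k$.

For the upper bound, every chain has $b_1\le d$. If some later part exceeds $d$, the value is at most $n_{d+1}<N/B$. Otherwise the chain has $k'\ge k$ parts. The ratios $x_{i-1}/x_i$ for $2\le i<k'$ have product at most $N/M$, so one of them is at most $(N/M)^{1/(k-2)}$. Every supply is at most $2N$, and the bound follows from (1). ∎

## 6 The Motivating Application: Puzzles

Bender et al. present counting as an abstraction of a richer task [1, Section 6], which we formalize as follows. Each item is a key together with one of $p$ **pieces**. A key must be reported at the first moment when it has appeared with all $p$ pieces.

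The profile now lists, for each key $j$, the number $f_{j,a}$ of its occurrences with each piece $a$. For a nonempty set $b\subseteq[p]$, put $\mu_j(b)=\min_{a\in b}f_{j,a}$. Let $n_b$ be the number of keys with $\mu_j(b)\ge1$. Let $A_b(K)$ be $n_b$ plus the sum of all but the $K$ largest values $\mu_j(b)$. Both quantities can only grow when $b$ shrinks, and $A_b(K)\le2N$.

In a chain, $(b_1,\dots,b_k)$ is now an ordered partition of $[p]$ into $k\ge2$ nonempty sets. The rest of the definition of $\Phi_M(f)$ is unchanged.

**Theorem 3.** *For every constant $p\ge2$, the bounds of Theorems 1 and 2 hold for puzzles. The condition $f_1\ge T$ becomes the condition that some key completes the puzzle.*

*Proof.* **Lower bound.** A burst at depth $i$ presents a key once with each piece of $b_i$. At that depth, rank the keys by $\mu_j(b_i)$, which replaces $\lfloor f_j/b_i\rfloor$. The greedy allocation in Lemma 8 does not require the rankings at different depths to agree. Reserve a key that completes the puzzle, if there is one.

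The last item of **Yes** completes the puzzle for $y$, and the last item of **No** does not. The rest of Section 4 does not use the contents of a burst.

**Data structure.** We work in RAM until $pM$ distinct keys have appeared, so that some piece $a$ has $n_{\{a\}}\ge M$. The weight of a live record is its set of pieces, and weights combine by union. A record that absorbs a dead record becomes dead.

The ceilings become families of sets
$$H_0\supseteq H_1\supseteq\dots\supseteq H_{L+1}=\{\emptyset\},$$
where $H_0$ consists of all proper subsets of $[p]$. A weight $b$ fits the span $[\ell,m)$ if $b\cup u\in H_\ell$ for all $u\in H_m$. Dead records always fit. This test replaces every comparison of a weight with $h_\ell-h_m$.

If $b$ fits $[\ell,m)$ and $b'$ fits $[m',m'')$ with $m\le m'$, then $b\cup b'$ fits $[\ell,m'')$. So the invariant is preserved, and Lemma 3 holds as before.

We split each class, pin list, set $Q$ and overflow test according to the exact weight $b$. We multiply the level capacities by $2^p$. The proofs of Lemmas 4 and 5 then apply to each class $(\ell,m,b)$. Each witness $(\ell,m,b)$ has $n_b\ge s_\ell$, and each traffic witness has $A_b(s_m)\,\pi(\ell,m)>C$.

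**Choosing the ceilings.** In the graph of Lemma 7, label each witness edge by its set $b$ and the other edges by $\emptyset$. For $\ell\ge1$, let $H_\ell$ consist of the unions of labels along paths from $L+1$ to $\ell$. If some path from $L+1$ has union $[p]$, we double $C$ and discard the witnesses.

The set $b$ of a new witness does not fit $[\ell,m)$. The witness therefore either enlarges some $H_\ell$ or creates a path with union $[p]$. So there are at most $2^pL+1$ phases for each $C$.

Finally, take a path with union $[p]$. Delete from each label the pieces in earlier labels, and drop the empty labels. If at least two labels remain, the construction in Lemma 7 gives a chain of value greater than $C$. If only one remains, it is a traffic witness with label $[p]$. Then the parts $(\{a\},[p]\setminus\{a\})$ with $x_1=M$ give such a chain. Hence $C$ doubles only when $\Phi_M(f)>C$, and the bound follows as in Theorem 1. ∎

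## 7 Conclusion

Under adversarial order, the cost of exact and immediate event detection is governed by one quantity: the value of the best chain that the profile supports. A deterministic cascade of sorted arrays achieves this cost without knowing the profile. Hashing, coding, constant error probability and advance knowledge of the counts save only polylogarithmic factors in I/Os and RAM, apart from the cost of a scan.

Those factors are large, and our I/O bounds are amortized. Reducing the factors remains open, as does finding a similar characterization for delayed reporting.
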